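# Global Phase Portrait and Convergence Domain of the NIC Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The flow associated with the novel information criterion (NIC) has no known explicit solution, and Liu, Yan, Sreeram, and Teo asked for its convergence domain and convergence rate. It is proved here that, for every positive definite covariance matrix with distinct eigenvalues, the subspace motion of the NIC flow from orthonormal initial values is Morse–Smale and topologically conjugate to that of the Oja flow. With repeated eigenvalues, the conjugacy holds up to rotations within eigenspaces. It follows that, for every nonnegative definite covariance with a gap after its $r$th eigenvalue, their conjectured rank test describes the whole convergence domain exactly after a continuous change of coordinates. The change of coordinates is needed: for $r$-dimensional subspaces of $\mathbb R^n$ with $2\le r\le n-2$ and almost every spectrum, no nonzero analytic function vanishes at all failing initial values. For positive definite covariances with a gap and orthonormal initial values, a global error bound with the optimal exponential rate is also obtained. The main tool is a sum-of-squares identity for the adjoint linearized flow.**

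***Index Terms*—Convergence domain, Morse–Smale flow, novel information criterion, Oja flow, topological conjugacy.**

## I. INTRODUCTION

Learning rules for principal subspace analysis are usually studied through their averaged differential equations. For the Oja rule [3], the equation reduces to a Riccati equation and can be solved. This gives the convergence domain as a rank condition on the initial value, together with convergence rates [4], [5]. It also gives the whole phase portrait: for distinct eigenvalues, the stable and unstable manifolds of the subspace motion are Schubert cells, and they intersect transversally [6]–[8].

Miao and Hua [2] replaced the variance criterion by the logarithmic NIC in order to obtain faster algorithms. The resulting flow is invariant under scaling of the covariance matrix, but the Riccati solution is lost. The stationary points of the log-determinant criterion and their Hessians are well understood [2], [6], [9], and there are no spurious local optima. These facts do not determine which initial values lead to which stationary points.

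Liu, Yan, Sreeram, and Teo [1] proved global existence for the NIC flow and local exponential convergence near the principal subspace. They ended with two problems. One was the conjecture that the rank condition for the Oja flow also describes the convergence domain of the NIC flow. The other was to estimate the convergence rate as had been done for the Oja flow. Both are cases of a broader question: does the change of criterion alter only the speed of learning, or also its global dynamics?

This paper shows that the global subspace dynamics are topologically the same. For every positive definite covariance, however ill conditioned, a homeomorphism carries the NIC subspace motion to the Oja subspace motion, up to rotations within repeated eigenspaces and, for nonorthonormal initial values, a change of time. The limit of every trajectory is then decided by a rank test in the new coordinates. To the author's knowledge, neither this equivalence nor the transversality behind it was known for general $n$ and $r$.

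The method has several precedents. Henry [10] and Angenent [11] obtained transversality for scalar parabolic equations from a monotone quantity of the linearized equation. Lyapunov quadratic forms were used in stability theory by Lewowicz [12]. The passage from transversality to conjugacy is due to Palis and Smale [13] and Robbin [14], and stability modulo a compact group was studied by Field [15]. The new ingredient is an explicit pair of quadratic forms for the NIC flow and the identity they satisfy (Lemma 4.2).

Section II fixes the notation and the problem. Section III states the stability result that will be needed. Section IV contains the main theorems, and Section V discusses them. The Appendix proves the result of Section III.

## II. PRELIMINARIES

### A. Notations

Throughout, $1\le r<n$.

| | |
|---|---|
| $\langle X,Y\rangle$, $\lVert X\rVert$ | Inner product $\operatorname{tr}(X^TY)$ and its norm. |
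| $\lVert X\rVert_R^2$ | $\operatorname{tr}(X^TRX)$. |
| $[W]$ | Column space of $W$. |
| $\mathrm{St}$ | Set of $n\times r$ matrices with orthonormal columns. |
| $\mathrm{Gr}$ | Manifold of $r$-dimensional subspaces of $\mathbb R^n$. |
| $\mathrm{Sym}(k)$, $O(k)$ | Symmetric and orthogonal $k\times k$ matrices. |
| $O_R$ | Group of orthogonal matrices commuting with $R$. |
| $f'$ | Backward time derivative $-df/dt$. |

### B. Problem Formulation

Let $R$ be a symmetric matrix with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$, which are used as the coordinate basis. Put $U_r=(u_1,\dots,u_r)$. Except in Corollary 4.2, $R$ is assumed positive definite. The NIC flow on $\mathcal D=\{W\in\mathbb R^{n\times r}:W^TRW>0\}$ is

$$\dot W=RW(W^TRW)^{-1}-W,\qquad W(0)=W_0. \tag{1}$$

The Gram matrix $\Gamma=W^TW$ satisfies [1], [2]

$$\dot\Gamma=2(I-\Gamma). \tag{2}$$

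Thus solutions exist for all $t\ge0$, and they exist backward as long as the solution of (2) is positive definite. The set $\mathrm{St}$ is invariant. On it, (1) is the gradient flow of $\frac12\log\det(W^TRW)$, and it induces a flow on $\mathrm{Gr}$. The Oja flow on $\mathrm{St}$ and its subspace motion are

$$\dot W=(I-WW^T)RW,\qquad [W(t)]=[e^{tR}W_0]. \tag{3}$$

Both flows commute with the action $W\mapsto O_1WO_2^T$ of the group $\mathcal K=O_R\times O(r)$. Their stationary points are the orthonormal bases of invariant subspaces of $R$. For $\mathcal I=\{i_1<\cdots<i_r\}$, let $\mathcal W_{\mathcal I}$ be the $\mathcal K$-orbit of $(u_{i_1},\dots,u_{i_r})$. These compact sets exhaust the stationary points. When $\lambda_r>\lambda_{r+1}$, the desired limit set is

$$\mathcal M=\mathcal W_{\{1,\dots,r\}}=U_rO(r).$$

Convergence to a set means that the distance to it tends to zero. The conjecture in [1] is that a solution of (1) converges to $\mathcal M$ exactly when $\det(U_r^TW_0)\ne0$.

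## III. STRUCTURAL STABILITY OF DYNAMIC SYSTEMS

Symmetry makes the stationary points nonisolated, so a stability theorem that allows for a group action is needed.

Let a compact Lie group $\mathcal K$ act orthogonally on a Euclidean space $\mathbb E$, and let $\mathcal X\subset\mathbb E$ be a compact invariant submanifold without boundary. A map or vector field is *equivariant* if it commutes with the action. A flow $\varphi_t$ on $\mathcal X$ transports covectors by the rule $\xi(0)=(d\varphi_t)^*\xi(t)$. This is the *adjoint flow*. If $Q$ is a smooth field of quadratic forms on covectors, $Q'$ denotes its backward derivative along the adjoint flow.

*Definition 3.1:* A smooth equivariant vector field on $\mathcal X$ is *regular* if there is such a $Q$, possibly indefinite, with $Q'(\xi)>0$ for every nonzero covector $\xi$ that annihilates the tangent space of the $\mathcal K$-orbit through its base point.

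*Remark 3.1:* The unit covectors annihilating orbits form a compact set. Hence regularity persists, with the same $Q$, under $C^1$-small equivariant perturbations. We will also use the following elementary fact. If $p\ge0$ and $q$ are continuous on a compact set, and $q>0$ wherever $p=0$, then $q+Cp>0$ for all large $C$.

*Lemma 3.1:* Let $F_s$, $0\le s\le1$, be a smooth family of regular vector fields on $\mathcal X$, with flows $\varphi^s_t$. There is an equivariant homeomorphism $\Theta$ of $\mathcal X$ with the following properties.

i) It fixes every common equilibrium of the family.

ii) For each $x\in\mathcal X$, there is a continuous path $g(t)\in\mathcal K$ with $g(0)=I$ and

$$\Theta(\varphi^0_tx)=g(t)\,\varphi^1_t(\Theta x),\qquad t\in\mathbb R.$$

The proof, which adapts Robbin's argument [14] to a deformation with symmetry, is in the Appendix.

## IV. NIC FLOW PHASE PORTRAIT AND CONVERGENCE ANALYSIS

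We begin with the linearized flow on $\mathrm{Gr}$. Complete $W\in\mathrm{St}$ to an orthogonal matrix $(W,V)$, and put

$$A=W^TRW,\quad B=V^TRW,\quad D=V^TRV,$$

$$M=A^{-1},\quad G=BM,\quad S=D-GB^T=(V^TR^{-1}V)^{-1}.$$

Both $M$ and $S$ are positive definite. A matrix $X\in\mathbb R^{(n-r)\times r}$ represents the velocity of $[W+\epsilon VX]$ at $\epsilon=0$. The inner product $\langle X,Y\rangle$ defines the metric on $\mathrm{Gr}$ and identifies vectors with covectors. Along (1), the frame will be moved by

$$\dot W=VG,\qquad \dot V=-WG^T. \tag{4}$$

*Lemma 4.1:* In the frame (4), the adjoint flow on $\mathrm{Gr}$ is

$$\xi'=\mathcal H\xi,\qquad \mathcal H\xi=S\xi M-\xi-G\xi^TG. \tag{5}$$

*Proof:* To first order in $X$, a neighboring subspace has the frame $(W+VX,\,V-WX^T)$. The resulting variations are

$$\delta A=B^TX+X^TB,\qquad \delta B=DX-XA,$$

so $\delta G=(\delta B-G\,\delta A)M=\mathcal HX$. By (4), the velocity of $[W+VX]$ in the new frame is $G+\dot X$ to first order. Thus the linearized flow is $\dot X=\mathcal HX$. The operator $\mathcal H$ is self-adjoint, which gives (5). □

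Define two quadratic forms on covectors by

$$\Psi_1(\xi)=\min_{T\in\mathrm{Sym}(r)}\lVert V\xi+WT\rVert_R^2,\qquad
\Psi_2(\xi)=\min_{T\in\mathrm{Sym}(n-r)}\lVert W\xi^T+VT\rVert_R^2. \tag{6}$$

They do not depend on the choice of frame. Their minimizers $T_1$ and $T_2$ are unique and smooth, and are characterized by the skew symmetry of

$$\Omega_1=AT_1+B^T\xi,\qquad \Omega_2=B\xi^T+DT_2.$$

The minimizations will remove the indefinite term $G\xi^TG$ in (5), which can be arbitrarily large when $R$ is ill conditioned. Put

$$P_1=S\xi+G\Omega_1,\qquad P_2=\xi+T_2G,$$

$$a_1=\operatorname{tr}(\Omega_1^TM\Omega_1)\ge0,\qquad a_2=\operatorname{tr}(T_2ST_2)\ge0.$$

*Lemma 4.2:* For every $\nu\ge0$, the form $Q_\nu=\Psi_1-\nu\Psi_2$ satisfies

$$\tfrac12Q_\nu'=(\nu-1)Q_\nu+\lVert(P_1-\nu P_2A)M^{1/2}\rVert^2+(1+\nu)(a_1+\nu a_2). \tag{7}$$

*Proof:* The definitions give

$$R(V\xi+WT_1)=W\Omega_1+VP_1,\qquad R(W\xi^T+VT_2)=WAP_2^T+V\Omega_2, \tag{8}$$

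$$G^T\xi+T_1=M\Omega_1,\qquad \Omega_2^T=P_2AG^T+T_2S. \tag{9}$$

Symmetric and skew matrices are orthogonal. Pairing the two equations in (9) with $\Omega_1$ and $T_2$, respectively, yields

$$\langle\Omega_1,G^T\xi\rangle=a_1,\qquad \langle P_2A,T_2G\rangle=-a_2.$$

Together with (8) and $\langle\Omega_1,G^TT_2G\rangle=0$, these imply

$$\begin{aligned}
\Psi_1&=\langle P_1,\xi\rangle=\langle S\xi,\xi\rangle+a_1,\\
\Psi_2&=\langle P_2A,\xi\rangle=\langle P_2A,P_2\rangle+a_2,\\
\langle P_1,P_2\rangle&=\langle S\xi,P_2\rangle+a_1.
\end{aligned} \tag{10}$$

In differentiating (6), the minimizers may be held fixed. We have $W'=-VG$ and $V'=WG^T$. Transposing the first equation in (9) gives $\xi^TG+T_1=-\Omega_1M$, so $\mathcal H\xi-GT_1=P_1M-\xi$. Therefore

$$\tfrac12\Psi_1'=\langle\Omega_1,G^T\xi\rangle+\langle P_1,\mathcal H\xi-GT_1\rangle
=a_1+\langle P_1,P_1M\rangle-\Psi_1. \tag{11}$$

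Similarly,

$$\tfrac12\Psi_2'=-\langle\Omega_2,G\xi^T\rangle+\langle P_2A,\mathcal H\xi+T_2G\rangle.$$

Since $-\Omega_2=\Omega_2^T$, (9) shows that the first term equals $\langle P_2A,G\xi^TG\rangle+\langle S\xi,T_2G\rangle$. The terms containing $G\xi^TG$ cancel, and (10) gives

$$\begin{aligned}
\tfrac12\Psi_2'&=\langle S\xi,T_2G\rangle+\langle S\xi,P_2\rangle-\Psi_2-a_2\\
&=2\langle P_1,P_2\rangle-\Psi_1-\Psi_2-a_1-a_2.
\end{aligned} \tag{12}$$

Finally,

$$\lVert(P_1-\nu P_2A)M^{1/2}\rVert^2=\langle P_1,P_1M\rangle-2\nu\langle P_1,P_2\rangle+\nu^2(\Psi_2-a_2).$$

Subtracting $\nu$ times (12) from (11) now gives (7). □

*Theorem 4.1:* Let $R>0$.

i) The NIC and Oja vector fields on $\mathrm{St}$ are regular for $\mathcal K=O_R\times O(r)$.

ii) If the eigenvalues are distinct, the NIC flow on $\mathrm{Gr}$ is Morse–Smale: it is a gradient flow with hyperbolic equilibria whose stable and unstable manifolds all intersect transversally.

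*Proof:* For the NIC flow, take $Q=Q_1$. By (7), $Q'\ge0$. If $Q'(\xi)=0$, then $\Omega_1=0$, $T_2=0$, and $S\xi=\xi A$. Hence $G^T\xi=-T_1$ and $G\xi^T=\Omega_2S^{-1}$, so

$$\lVert T_1\rVert^2=\operatorname{tr}\big((G^T\xi)^2\big)=\operatorname{tr}\big((G\xi^T)^2\big)=-\lVert S^{-1/2}\Omega_2S^{-1/2}\rVert^2.$$

Both sides must vanish. It follows that

$$B^T\xi=0,\qquad \xi B^T=0,\qquad D\xi=\xi A. \tag{13}$$

For the Oja flow, the frame moves by (4) with $B$ in place of $G$, and the calculation in Lemma 4.1 gives $\xi'=D\xi-\xi A$. Here $A'=-2B^TB$ and $D'=2BB^T$. With $Q=\langle\xi,D\xi-\xi A\rangle$, we obtain

$$\tfrac12Q'=\lVert D\xi-\xi A\rVert^2+\lVert B^T\xi\rVert^2+\lVert\xi B^T\rVert^2.$$

Again $Q'\ge0$, and equality implies (13).

Conditions (13) say that $V\xi W^T$ commutes with $R$. The skew matrix $V\xi W^T-W\xi^TV^T$ then belongs to the Lie algebra of $O_R$, and it maps $W$ to $V\xi$. Thus $\xi$ is tangent to the $O_R$-orbit. Consequently, $Q'>0$ on nonzero covectors annihilating that orbit.

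The covectors on $\mathrm{St}$ annihilating $O(r)$-orbits are the pullbacks of covectors on $\mathrm{Gr}$, and pullback commutes with the adjoint flows. Extending $Q$ by orthogonal projection onto this subbundle proves i).

For ii), the eigenvalues of $\mathcal H$ at the equilibrium with index set $\mathcal I$ are $\lambda_i/\lambda_j-1$, where $i\notin\mathcal I$ and $j\in\mathcal I$. None is zero. At a nontransversal intersection, some nonzero covector annihilates the tangent spaces of both a stable and an unstable manifold. By hyperbolicity, its adjoint trajectory tends to zero as $t\to\pm\infty$. But $O_R$ is finite, so $Q_1$ is strictly monotone along this trajectory. This is a contradiction. □

We can now prove the main result. It covers nonorthonormal initial values and repeated eigenvalues.

*Theorem 4.2:* For every $R>0$, there is a $\mathcal K$-equivariant homeomorphism $\Phi:\mathcal D\to\mathcal D$ with the following properties.

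i) It maps $\mathrm{St}$ onto itself and fixes every stationary point.

ii) Every solution of (1) satisfies

$$[\Phi(W(t))]=[O(t)\,e^{\tau(t)R}\,\Phi(W_0)],\qquad t\ge0, \tag{14}$$

for some continuous path $O(t)\in O_R$ with $O(0)=I$ and some increasing homeomorphism $\tau$ of $[0,\infty)$, both depending on $W_0$.

iii) If $W_0\in\mathrm{St}$, then $\tau(t)=t$. If the eigenvalues are distinct, then $O(t)=I$.

In particular, for distinct eigenvalues, $\Phi$ induces a time-preserving conjugacy between the NIC and Oja flows on $\mathrm{Gr}$.

*Proof:* Use polar coordinates $W=\bar W\Gamma^{1/2}$, with $\bar W\in\mathrm{St}$. Then (1) becomes (2) together with an equation $\dot{\bar W}=f(\bar W,\Gamma)$. The function $f$ is smooth and equivariant, and $f(\cdot,I)$ is the NIC field on $\mathrm{St}$. We compare (1) with the *model flow* on $\mathcal D$, in which $\bar W$ follows (3) and $\Gamma$ follows (2).

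*Step 1: Compactification.* Identify $\mathrm{Sym}(r)\cup\{\infty\}$ with the unit sphere $\Sigma\subset\mathrm{Sym}(r)\times\mathbb R$ through

$$E\mapsto\frac{(2E,\;1-\lVert E\rVert^2)}{1+\lVert E\rVert^2}.$$

Let $O(r)$ act on $E$ by conjugation, and let $O_R$ act trivially. If $z$ is the last coordinate, then $\dot E=-2E$ is the gradient flow of $2z$ on $\Sigma$. We have $\dot z=2(1-z^2)$, and the Hessian of $2z$ is $-2zI$. The form $Q_\Sigma(\eta)=-z\lVert\eta\rVert^2$ therefore satisfies

$$Q_\Sigma'=2(1+z^2)\lVert\eta\rVert^2.$$

By Remark 3.1, the product of this field with any regular field on $\mathrm{St}$ is regular on $\mathcal X=\mathrm{St}\times\Sigma$. Indeed, one can use $Q+CQ_\Sigma$ with $C$ large.

*Step 2: Deformation.* Let $\chi(E)\in[0,1]$ be a smooth radial function equal to one for $\lVert E\rVert\le1$ and zero for $\lVert E\rVert\ge2$. Consider two smooth families of equivariant fields on $\mathcal X$:

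$$\big(f(\bar W,I+\epsilon\chi(E)E),\;-2E\big),\qquad 0\le\epsilon\le\epsilon_0, \tag{15}$$

$$\big((I-\bar W\bar W^T)R\bar W\,[(1-s)\bar W^TR\bar W+sI]^{-1},\;-2E\big),\qquad 0\le s\le1. \tag{16}$$

They agree at $\epsilon=s=0$. For $s<1$, the first component of (16) is $(1-s)^{-1}$ times the NIC field of the positive definite matrix $(1-s)R+sI$, whose symmetry group is again $O_R$. At $s=1$, it is the Oja field. Thus (16) is regular for every $s$, by Theorem 4.1 and Step 1. By openness, (15) is regular throughout if $\epsilon_0\in(0,1/2)$ is small enough.

Let $\varphi$ be the flow of (15) at $\epsilon_0$, and let $\psi$ be the flow of (16) at $s=1$. Applying Lemma 3.1 to both families and composing gives an equivariant homeomorphism $\Theta$ such that

$$\Theta(\varphi_tx)=g(t)\psi_t(\Theta x). \tag{17}$$

Let $Z\subset\mathrm{St}$ be the stationary set. Then $\Theta$ fixes $Z\times\{0,\infty\}$ pointwise. On $\{E=0\}$ and $\{E=\infty\}$, both flows are gradient flows. For either flow, therefore, $\{E=\infty\}$ is exactly the set attracted to $Z\times\{\infty\}$ in forward time, and $\{E=0\}$ is exactly the set attracted to $Z\times\{0\}$ in backward time. By (17), $\Theta$ maps each of these two sets onto itself.

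*Step 3: Return to $\mathcal D$.* Identify $\mathcal D_0=\{\lVert\Gamma-I\rVert\le\epsilon_0\}$ with $\mathrm{St}\times\{\lVert E\rVert\le1\}$ by $\Gamma=I+\epsilon_0E$. There, (1) agrees with $\varphi$, and the model flow agrees with $\psi$.

For $W\notin\mathcal D_0$, let $W_*$ be the point where its NIC trajectory enters $\mathcal D_0$. Extend the identification by

$$\iota(W)=\varphi_{v(W_*)-v(W)}(W_*),\qquad v(W)=\operatorname{tr}\Gamma-\log\det\Gamma.$$

By (2), $v$ increases strictly to infinity along the maximal backward NIC trajectory from $W_*$. Thus $\iota:\mathcal D\to\mathrm{St}\times\mathrm{Sym}(r)$ is a continuous bijection, and it is a homeomorphism by invariance of domain. It is equivariant and maps oriented NIC trajectories onto oriented trajectories of $\varphi$. The same construction gives a homeomorphism $\iota_0$ taking trajectories of the model flow onto those of $\psi$.

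Set $\Phi=\iota_0^{-1}\circ\Theta\circ\iota$. Property i) follows from Step 2. By (17), $\Phi(W(t))$ is a model trajectory, with time changed and with a continuous path in $\mathcal K$ applied to it. Taking column spaces and using (3) gives (14). On $\mathrm{St}$, neither $\iota$ nor $\iota_0$ changes time. If the eigenvalues are distinct, $O_R$ is finite, so continuity forces $O(t)=I$. □

For $X\in\mathcal D$, let $\mathcal I(X)$ be the set of indices $i$ for which the $i$th row of $X$ is not in the span of the preceding rows.

*Corollary 4.1:* Let $R>0$.

i) Every solution of (1) converges to $\mathcal W_{\mathcal I(\Phi(W_0))}$.

ii) If the eigenvalues are distinct, a trajectory in $\mathrm{St}$ runs from $\mathcal W_{\{i_1<\cdots<i_r\}}$ to $\mathcal W_{\{j_1<\cdots<j_r\}}$ if and only if $j_k\le i_k$ for all $k$.

*Proof:* Put $X$ in column echelon form. If a column has pivot $i$, its image under $e^{\tau(R-\lambda_iI)}$ converges to its projection onto the $\lambda_i$-eigenspace. These projections are independent. Hence the model trajectory from $X$ converges to $\mathcal W_{\mathcal I(X)}$. This compact set is $\mathcal K$-invariant and fixed by $\Phi$, so i) follows from the last paragraph of the preceding proof. Part ii) is the known connection rule for (3) [6], [7], transferred by the conjugacy. □

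The next corollary holds under the hypotheses of [1].

*Corollary 4.2:* Let $R\ge0$ and $\lambda_r>\lambda_{r+1}$. There is a homeomorphism $\Phi$ of $\mathcal D$, fixing every stationary point, such that

$$W(t)\to\mathcal M\quad\Longleftrightarrow\quad \det\big(U_r^T\Phi(W_0)\big)\ne0. \tag{18}$$

*Proof:* For $R>0$, this follows from Corollary 4.1. Otherwise let $m=\operatorname{rank}R\ge r$, and split $W$ into its first $m$ rows $W_a$ and its remaining rows $W_b$. As observed in [1], $W_a$ follows the NIC flow of the positive definite part of $R$. Also, $\dot W_b=-W_b$. If $m>r$, apply the homeomorphism of Theorem 4.2 to $W_a$ and leave $W_b$ unchanged. If $m=r$, every solution converges to $\mathcal M$ by (2), and the identity map serves. □

We turn to the convergence rate. Let $\mathcal N\subset\mathrm{Gr}$ be the set of subspaces that the NIC flow does not take to $[U_r]$. The freedom to choose $\nu$ in (7) shows that a trajectory can be slow only if it starts close to $\mathcal N$.

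*Theorem 4.3:* Let $R>0$, $\theta=\lambda_{r+1}/\lambda_r<1$, and $\alpha>\theta$. There is a constant $C$, depending only on $r$, $\theta$, $\alpha$, and $\lambda_1/\lambda_n$, such that

$$\lVert(I-U_rU_r^T)W(t)\rVert\le C\,d^{-\alpha}e^{-(1-\theta)t},\qquad t\ge0, \tag{19}$$

for every $W_0\in\mathrm{St}$ whose geodesic distance $d=\operatorname{dist}([W_0],\mathcal N)$ is positive.

*Proof:* Put $\nu=1+(1-\theta)/\alpha$, so that $1<\nu<1/\theta$. Write $\varphi_t$ for the NIC flow on $\mathrm{Gr}$ and $\sigma([W])$ for the smallest singular value of $U_r^TW$. All constants below depend only on the stated quantities.

Consider a subspace with $0<\sigma<1$. Choose unit vectors $u\in[U_r]$ and $w\in[W]$ with $WW^Tu=\sigma w$ and $U_rU_r^Tw=\sigma u$. The unit vector $v=(u-\sigma w)/\sqrt{1-\sigma^2}$ is orthogonal to $[W]$, and its component outside $[U_r]$ has norm $\sigma$. With $u$ fixed, the function $h([W])=\lVert W^Tu\rVert$ majorizes $\sigma$ and equals it at the chosen subspace. Its differential there is

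$$\xi=\sqrt{1-\sigma^2}\,(V^Tv)(W^Tw)^T.$$

Using (10), $S^{-1}=V^TR^{-1}V$, and the choice $T=0$ in (6), we obtain

$$\frac{Q_\nu(\xi)}{1-\sigma^2}\ge\frac1{v^TR^{-1}v}-\nu w^TRw
\ge\frac1{\lambda_r^{-1}+\sigma^2\lambda_n^{-1}}-\nu(\lambda_{r+1}+\sigma^2\lambda_1).$$

Thus there are $c>0$ and $\sigma_0\in(0,1)$ such that $Q_\nu(\xi)\ge c^2\lambda_1$ whenever $\sigma\le\sigma_0$. By (7), $Q_\nu'\ge2(\nu-1)Q_\nu$. Moreover, $Q_\nu(\xi)\le\lambda_1\lVert\xi\rVert^2$ for every covector. Pulling $\xi$ back along the flow shows that, if $0<\sigma(\varphi_ty)\le\sigma_0$ and $h$ is chosen at $\varphi_ty$, then

$$\lVert\nabla(h\circ\varphi_t)(y)\rVert\ge L_t:=ce^{(\nu-1)t}. \tag{20}$$

Suppose that $\sigma(\varphi_tx)\le\sigma_0$. As in Ekeland's variational principle, minimize

$$y\mapsto\sigma(\varphi_ty)+\tfrac12L_t\operatorname{dist}(x,y)$$

over $\mathrm{Gr}$. The minimum is at most $\sigma_0$. A minimizer $y_0$ must have $\sigma(\varphi_ty_0)=0$, since otherwise (20) gives a descent direction. Also, $\operatorname{dist}(x,y_0)\le2/L_t$.

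The operator norm of $\dot W$ is at most $\lambda_1/\lambda_n$. With $b=\sigma_0\lambda_n/\lambda_1$, it follows that $\sigma(\varphi_{t+b}y_0)\le\sigma_0$, and the construction can be repeated. This gives points $y_j$ with

$$\sigma(\varphi_{t+jb}y_j)=0,\qquad \operatorname{dist}(y_{j-1},y_j)\le2/L_{t+jb}.$$

They converge to a point within $C_1e^{-(\nu-1)t}$ of $x$. That point belongs to $\mathcal N$, because convergence to the asymptotically stable equilibrium $[U_r]$ is locally uniform on its basin. Taking $x=[W_0]$, we conclude that

$$\sigma([W(t)])>\sigma_0\quad\text{for }t>t_0:=\frac{\log(C_1/d)}{\nu-1}. \tag{21}$$

Since $d\le\pi\sqrt r/2$, we may enlarge $C_1$ so that $t_0\ge0$.

Now split $W$ into its first $r$ rows $W_1$ and its remaining rows $W_2$. Let $s_1,\dots,s_r$ be the eigenvalues of $W_2^TW_2$, and let $e=\sum_i s_i$ be the squared error in (19). Split $A=A_1+A_2$ correspondingly, so that $A_1\ge\lambda_rW_1^TW_1$ and $A_2\le\lambda_{r+1}W_2^TW_2$. The expression

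$$\operatorname{tr}\big(A_2(A_1+A_2)^{-1}\big)=r-\operatorname{tr}\big(A_1(A_1+A_2)^{-1}\big)$$

decreases with $A_1$ and increases with $A_2$. Hence

$$\tfrac12\dot e=\operatorname{tr}(A_2A^{-1})-e
\le\sum_i\Big(\frac{\theta s_i}{1-s_i+\theta s_i}-s_i\Big)
\le-(1-\theta)\sum_i s_i(1-s_i).$$

For $t>t_0$, (21) gives $1-s_i\ge\max\{\sigma_0^2,1-e\}$. The first bound implies $2(1-\theta)\int_{t_0}^\infty e\,dt\le r/\sigma_0^2$. The second then gives

$$e(t)\le r\exp\big(r/\sigma_0^2-2(1-\theta)(t-t_0)\big).$$

This also holds for $t\le t_0$, since $e\le r$. Substituting $t_0$ proves (19). □

*Remark 4.1:* For $n=2$, $r=1$, and $W=(w_1,w_2)^T\in\mathrm{St}$ with positive entries, $w_2/w_1^\theta$ decays exactly at rate $1-\theta$, and $w_1(0)=\sin d$. Thus the rate in (19) cannot be increased, and no exponent $\alpha<\theta$ is possible.

Finally, we show that the homeomorphism in (18) cannot in general be omitted or chosen analytic.

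*Theorem 4.4:* Let $2\le r\le n-2$, and let $R>0$ have distinct eigenvalues. Suppose that the four numbers

$$\lambda_i/\lambda_j-1,\qquad i\in\{r-1,r\},\quad j\in\{r+1,r+2\}, \tag{22}$$

are linearly independent over the rationals, as they are for almost every spectrum. Then every real analytic function on $\mathcal D$ that vanishes at all initial values not converging to $\mathcal M$ is identically zero. In particular, the convergence domain is not semialgebraic, and $\det(U_r^TW_0)\ne0$ is not sufficient for convergence to $\mathcal M$.

*Proof:* Let $\mathcal G\subset\mathrm{Gr}$ consist of the subspaces containing $u_1,\dots,u_{r-2}$ and orthogonal to $u_{r+3},\dots,u_n$. It is a connected component of the common fixed set of the sign changes of these coordinates. Both flows preserve it. So does $\Phi$, which is equivariant and fixes equilibria.

The equilibrium $q=[u_1,\dots,u_{r-2},u_{r+1},u_{r+2}]$ is a source in $\mathcal G$. Let $\mathcal U\subset\mathcal G$ be its unstable manifold for the NIC flow. Then $\Phi(\mathcal U)$ is the corresponding Oja unstable manifold. The latter is parametrized by all $2\times2$ matrices $X$, viewed as maps from $[u_{r+1},u_{r+2}]$ to $[u_{r-1},u_r]$ and represented by their graphs. Define $\Delta(x)=\det X(\Phi(x))$ on $\mathcal U$. This continuous function has three properties.

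a) The set $\{\Delta>0\}$ is connected.

b) $\Delta$ takes both signs near each of its zeros.

c) Negating any one of $u_{r-1},\dots,u_{r+2}$ changes the sign of $\Delta$.

We first show that no nonzero analytic germ on $\mathcal U$ at $q$ vanishes on $\{\Delta=0\}$. The NIC eigenvalues at $q$ in $\mathcal G$ are the positive, nonresonant numbers (22). By Poincaré's theorem [16], an analytic vector field with such eigenvalues has a unique local analytic linearization tangent to the identity. Extending it by the flow gives coordinates $z=(z_{ij})\in\mathbb R^{2\times2}$ on all of $\mathcal U$. By uniqueness, the sign changes act by negating rows or columns of $z$.

Suppose that such a germ exists. Distinct monomials in $z$ decay at distinct rates as $t\to-\infty$. Along a trajectory whose four coordinates are nonzero, the slowest monomial present in the germ eventually dominates all the others. Such a trajectory cannot lie in the invariant set $\{\Delta=0\}$. Hence $\Delta$ has a constant nonzero sign on each of the sixteen open orthants.

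The sign changes permute these orthants in two orbits, distinguished by the sign of $z_{11}z_{12}z_{21}z_{22}$. By c), the sign of $z_{11}z_{22}\Delta$ is constant on each orbit. Therefore $\Delta$ has, on all orthants, the sign of a single monomial

$$m\in\{\pm z_{11}z_{22},\ \pm z_{12}z_{21}\}.$$

Every point with $m\le0$ is a limit of orthant points with $m<0$. Thus $\{\Delta>0\}$ lies in $\{m>0\}$. It meets both components of that set, which contradicts a).

Now suppose that a nonzero analytic function $F$ on the connected set $\mathcal D$ vanishes at all failing initial values. Choose an analytic orthonormal basis $\omega(x)$ of each $x\in\mathcal U$ near $q$, and a matrix $Y$ such that $F(\omega(q)+\epsilon Y)\not\equiv0$ near $\epsilon=0$. Near $(q,0)$, write

$$F(\omega(x)+\epsilon Y)=\epsilon^kF_1(x,\epsilon),\qquad F_1(\cdot,0)\not\equiv0.$$

At $\epsilon=0$, the continuous function $\det(U_r^T\Phi(\omega(x)+\epsilon Y))$ equals $\Delta(x)$ times a nowhere vanishing continuous factor. Take any small ball around a zero $x_0$ of $\Delta$ near $q$. By b), this function takes both signs on the ball for all small $\epsilon$, so it has a zero there. If $\epsilon\ne0$, (18) shows that $F_1$ vanishes at that zero. Letting $\epsilon$ and the radius tend to zero gives $F_1(x_0,0)=0$. Thus $F_1(\cdot,0)$ is a germ of the kind just excluded.

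Lastly, the failing set has empty interior by (18). If it were semialgebraic, a nonzero polynomial would vanish on it. The statement about the rank condition is the case $F(W)=\det(U_r^TW)$. □

## V. DISCUSSIONS AND CONCLUSIONS

The questions raised in [1] have the following answers.

i) For positive definite $R$ with distinct eigenvalues, the NIC and Oja flows on $\mathrm{Gr}$ are topologically conjugate and have the same saddle connections. With repeated eigenvalues, they are conjugate modulo $O_R$.

ii) For nonnegative definite $R$ with $\lambda_r>\lambda_{r+1}$, the convergence domain in $\mathcal D$ is the image of the conjectured domain under a homeomorphism of $\mathcal D$ that fixes all stationary points.

iii) For $2\le r\le n-2$ and almost every spectrum, no finite system of polynomial inequalities describes that domain. The conjecture therefore fails in its original coordinates.

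iv) For positive definite $R$ with a gap and orthonormal initial values, the error decays globally at rate $1-\lambda_{r+1}/\lambda_r$, after a delay at most logarithmic in the inverse distance to the failing set.

The homeomorphism is obtained from a differential equation in a space of trajectories and has no explicit formula here. It relates subspace motions and does not identify the limiting orthonormal basis. The constant in (19) does not depend on $n$, but its dependence on $r$ and $\lambda_1/\lambda_n$ has not been optimized. All results concern the continuous-time flow with a fixed covariance matrix. It would be interesting to determine which other criteria of the form $\operatorname{tr}h(W^TRW)$ admit an identity like (7).

## APPENDIX

This appendix proves Lemma 3.1. Let $\mathfrak k$ be the Lie algebra of $\mathcal K$, with an invariant inner product. For $x\in\mathbb E$, define $\Pi_x:\mathfrak k\to\mathbb E$ by $\Pi_x\beta=\beta x$. A covector $\xi$ annihilates the orbit exactly when $\Pi_x^*\xi=0$.

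### A. Paths and an Adjoint Estimate

Let $p$ be the nearest-point projection onto $\mathcal X$ from an invariant tubular neighborhood. Extend the fields equivariantly by

$$F_s(x)=F_s(p(x))-(x-p(x)).$$

An *$s$-path* is a pair $(x,\kappa)\in C_b^1(\mathbb R,\mathbb E)\times C_b(\mathbb R,\mathfrak k)$, with $x(t)$ in this neighborhood, such that

$$\dot x=F_s(x)+\kappa x. \tag{23}$$

Here the subscript $b$ means that the functions and the indicated derivatives are bounded. Along (23), the distance to $\mathcal X$ is proportional to $e^{-t}$. Since it is bounded on $\mathbb R$, every path lies in $\mathcal X$.

A $C^1$ function $g:\mathbb R\to\mathcal K$ with bounded derivative acts on paths by the gauge transformation

$$(x,\kappa)\mapsto(gx,\;g\kappa g^{-1}+\dot gg^{-1}).$$

Solving $\dot g=\kappa g$ with $g(0)=I$ shows that every $s$-path is a gauge transform of $(\varphi^s_tx(0),0)$.

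Put $J=dF_s(x)+\kappa$, and first take $\kappa=0$. Under the ambient adjoint equation $\dot\xi=-J^T\xi$, the restriction of $\xi$ to $T\mathcal X$ follows the adjoint flow on $\mathcal X$. If that restriction vanishes, then $J\xi=-\xi$, so $(-\lVert\xi\rVert^2)'=2\lVert\xi\rVert^2$. Two applications of Remark 3.1 show that, for suitable positive constants, the form $\tilde Q=C_0Q(\xi|_{T\mathcal X})-\lVert\xi\rVert^2$ satisfies

$$\tilde Q'(\xi)+C\lVert\Pi_x^*\xi\rVert^2\ge c\lVert\xi\rVert^2,\qquad x\in\mathcal X,\quad \xi\in\mathbb E.$$

For any $\xi\in H^1(\mathbb R,\mathbb E)$, the total derivative of $\tilde Q(\xi(t))$ along the path is $-\tilde Q'(\xi)+2\tilde Q(\xi,\dot\xi+J^T\xi)$, and its integral is zero. Consequently,

$$\lVert\xi\rVert_{H^1}\le C\big(\lVert\dot\xi+J^T\xi\rVert_{L^2}+\lVert\Pi_x^*\xi\rVert_{L^2}\big). \tag{24}$$

The same $\tilde Q$ works for nearby $s$. By compactness, $C$ is uniform over all $s$ and all paths with $\kappa=0$.

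### B. Bounded Solutions

For $\zeta=(Y,\xi)$, define

$$\mathcal A\zeta=\big(\dot Y-JY+\Pi_x\Pi_x^*\xi,\;\;\dot\xi+J^T\xi+Y\big).$$

Again take $\kappa=0$ first. Eliminating $Y$ from $\mathcal A\zeta=h$ gives a weak problem for $\xi$ with the bilinear form

$$\int_{\mathbb R}\Big(\langle\dot\xi+J^T\xi,\dot\eta+J^T\eta\rangle+\langle\Pi_x^*\xi,\Pi_x^*\eta\rangle\Big)dt.$$

By (24) and the Lax–Milgram theorem, there is a unique solution for each $h\in L^2$. The first equation then gives $Y\in H^1$. Thus $\mathcal A:H^1\to L^2$ has a uniformly bounded inverse.

Conjugation by $e^{\pm\delta|t-j|}$ changes $\mathcal A$ by an operator of norm at most $\delta$. Fix $\delta>0$ small enough that the conjugated operators also have uniformly bounded inverses. If $h$ is bounded and supported in $[j,j+1]$, the growing weight and the embedding $H^1\subset L^\infty$ give

$$\lVert\zeta(t)\rVert\le Ce^{-\delta|t-j|}\lVert h\rVert_\infty.$$

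Summation over $j\in\mathbb Z$ gives a solution in $C_b^1$ for every $h\in C_b$. The decaying weight shows that it is unique. The same summation yields

$$\lVert\zeta\rVert_\infty\le C\lVert h\rVert_\infty,\qquad
\lVert\zeta\rVert_*\le C\lVert h\rVert_*, \tag{25}$$

where $\lVert h\rVert_*=\sup_te^{-\delta|t|/2}\lVert h(t)\rVert$.

A gauge transformation multiplies each component of $\zeta$ and $h$ by $g(t)$. Hence unique solvability and (25) hold on every path, with the same constants.

### C. Construction of the Homeomorphism

Consider the following differential equation in $s$, with values in $C_b^1\times C_b$:

$$\partial_sx=Y,\qquad \partial_s\kappa=-\Pi_x^*\xi,\qquad
(Y,\xi)=\mathcal A^{-1}\big((\partial_sF_s)(x),\,0\big). \tag{26}$$

The operator $\mathcal A:C_b^1\to C_b$ depends smoothly on $(s,x,\kappa)$. It is invertible at every path and therefore nearby, so (26) has unique local solutions. Along them,

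$$\frac{d}{ds}\big(\dot x-F_s(x)-\kappa x\big)=\dot Y-JY+\Pi_x\Pi_x^*\xi-(\partial_sF_s)(x)=0.$$

Thus paths remain paths. By (25), $Y$ and $\xi$ are uniformly bounded. It follows that $\kappa$, and then $\dot Y$, stay bounded for $s\in[0,1]$. The triples $(s,x,\kappa)$ satisfying (23) with $x$ in $\mathcal X$ form a closed set, so solutions of (26) extend over all of $[0,1]$ in either direction. By uniqueness, this transport commutes with time shifts and gauge transformations.

For $y\in\mathcal X$, transport the path $(\varphi^0_ty,0)$ to a $1$-path $(x_1,\kappa_1)$, and put $\Theta(y)=x_1(0)$. Commutation with time shifts gives

$$\Theta(\varphi^0_ty)=x_1(t)=g(t)\varphi^1_t(\Theta y),$$

where $\dot g=\kappa_1g$ and $g(0)=I$. Commutation with constant gauge transformations gives equivariance. At a common equilibrium, the forcing in (26) vanishes, so the equilibrium is fixed.

To prove continuity, compare two transported paths $(x,\kappa)$ and $(\tilde x,\tilde\kappa)$ at the same value of $s$. Since $\tilde\zeta$ is uniformly bounded, $\mathcal A(\zeta-\tilde\zeta)$ is bounded pointwise by $C(\lVert x-\tilde x\rVert+\lVert\kappa-\tilde\kappa\rVert)$. The weighted estimate in (25) and Gronwall's inequality in $s$ give

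$$\lVert\Theta y-\Theta\tilde y\rVert\le C\sup_te^{-\delta|t|/2}\lVert\varphi^0_ty-\varphi^0_t\tilde y\rVert.$$

The right side tends to zero as $\tilde y\to y$.

Transport from $s=1$ to $s=0$ defines a continuous map in the same way. It is the inverse of $\Theta$, because every path is gauge equivalent to one with $\kappa=0$ through a transformation with $g(0)=I$, and such transformations commute with transport and preserve values at $t=0$. This proves Lemma 3.1. □
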